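# Minimizing a Single Criterion over the Efficient Set of a Linear Fractional Program: Finite Pivoting for Three Criteria, Square Roots for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishii and Kuno showed that one of three linear criteria can be minimized over the efficient set of a nondegenerate polytope by finitely many pivots. We extend their theorem to linear fractional criteria and determine how far such an extension can go. We assume rational data, a bounded and possibly degenerate feasible polyhedron, and positive denominators. For three criteria, a finite pivoting algorithm computes the infimum, decides whether it is attained, and returns an optimal solution if there is one. For four criteria, pivoting and square roots of rational numbers do the same, and the square roots cannot be avoided. For five or more criteria, there are instances whose infimum cannot be expressed by radicals. With $p$ criteria, the largest possible algebraic degree of the infimum is $2^{\Theta(p)}$.

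**Key words:** Multiple objective linear fractional programming, efficient set, nadir value, global optimum, parametric pivoting, algebraic degree.

## 1. Introduction

A problem with several objectives usually has a continuum of efficient solutions. To compare them, a decision maker needs the range of each objective over the efficient set. The best value is found by optimizing that objective alone. The worst value, called the *nadir value*, is harder to find, and estimates from the payoff table can be far off [8]. Its computation is a case of optimization over the efficient set, a nonconvex problem introduced by Philip [14].

For three linear criteria and a nondegenerate polytope, Ishii and Kuno [9, Theorem 3.3] gave a parametric simplex algorithm that reaches a global optimum after finitely many pivots. Ehrgott and Tenfelde-Podehl [7] showed that the nadir values of $p$ criteria are determined by the subproblems with $p-1$ criteria. Exact methods are now available for any number of linear criteria [1] and for discrete problems [10]. In both settings there is a finite list of candidates, since a linear problem has an optimal solution at an extreme point.

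Many criteria, such as return on investment or output per worker, are ratios of linear functions. For such criteria the efficient set need not be closed or a union of faces [11]. The nadir value may then be unattained, and it may differ from the value at every extreme point. Choo and Atkins [5] traced the efficient frontier of two ratios by a row-parametric method. Tuyen and Muu [18] treated optimization over the weakly efficient set by branch and bound. We know of no finite pivoting method for the nadir value of three or more ratios.

We show that the theorem of [9] holds for linear fractional criteria, with no nondegeneracy assumption, and that three is the largest number of such criteria for which it can hold. For rational data, a polytope and positive denominators, our results are as follows.

| Criteria | Largest algebraic degree of the nadir value | Exact computation |
|---|---|---|
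| $3$ | $1$ | pivoting suffices |
| $4$ | $2$ | pivoting and square roots suffice; pivoting alone does not |
| $p\ge5$ | between $2^{p-3}$ and $2^{O(p)}$ | arithmetic and radicals do not suffice |

The advance lies in the class of criteria; we claim no faster method for the linear case. Section 2 puts the reduction of [7] in parametric form and bounds the degree. Section 3 develops the algorithms. They use a row-parametric sweep as in [5], to which we add a treatment of ties and unattained infima, and a second sweep for four criteria. Section 4 constructs the instances that show the results to be sharp.

## 2. Structure of the Problem

Consider the multiple objective linear fractional program

$$\text{MP}\quad\left|\begin{array}{ll}\text{`Maximize'}& f_i(x)=c^ix/d^ix,\quad i=1,\dots,p,\\ \text{subject to}& x\in X=\{x\in\mathbb R^n\mid Ax=0,\ x_n=1,\ x\ge0\}.\end{array}\right.$$

The variable $x_n$ carries the right-hand side and the constant terms of the ratios. A criterion is linear when $d^ix=x_n$. After deleting redundant rows, $A$ has full row rank $m$.

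**Assumption 2.1.** The data are rational, $p\ge3$, $X$ is nonempty and bounded, and $d^ix>0$ on $X$ for every $i$.

Every nonzero solution of $Ax=0$, $x\ge0$ is then a positive multiple of a point of $X$. A point of $X$ is *efficient* if no point of $X$ is at least as good in all criteria and better in one. With $X_E$ denoting the efficient set, our problem is to find

$$\text{P}\qquad \theta^*=\inf\{f_p(x)\mid x\in X_E\},$$

and a point attaining this value if there is one.

### 2.1. Reduction to $p-2$ parameters

Put $k=p-2$ and $l_i=\min_X f_i$. Each $l_i$ is rational and is found by linear programming [4]. Define

$$X(y)=\{x\in X\mid f_i(x)\ge y_i,\ i=1,\dots,k\},\qquad Y=\{y\in\mathbb R^k\mid y\ge l,\ X(y)\ne\emptyset\},$$

where $l=(l_1,\dots,l_k)$. For $y\in Y$, let $\psi(y)$ be the largest value of $f_p$ among the maximizers of $f_{p-1}$ on $X(y)$. The next lemma is a variant of the reduction in [7]. It uses only the continuity of the criteria.

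**Lemma 2.1.** *Every $\psi(y)$ is the value of $f_p$ at an efficient point, and $\theta^*=\inf_Y\psi$. Problem P has an optimal solution if and only if this infimum is attained.*

*Proof:* Let $x$ maximize $(f_{p-1},f_p,f_1,\dots,f_k)$ lexicographically on $X(y)$. A point dominating $x$ would lie in $X(y)$ and be lexicographically better. Hence $x\in X_E$, and $f_p(x)=\psi(y)$.

Conversely, let $x\in X_E$ and $y=(f_1(x),\dots,f_k(x))$. A point defining $\psi(y)$ is at least as good as $x$ in the first $p-1$ criteria. Since $x$ is efficient, $\psi(y)\le f_p(x)$. ■

**Example 2.1.** On the parallelogram $1/2\le w+z\le2$, $0\le z\le1/4$, take

$$f_1=w+z,\qquad f_2=(1-z)/w,\qquad f_3=w+5z.$$

A maximizer of $f_2$ subject to $f_1\ge t$ has $w=t-z$. The derivative of $(1-z)/(t-z)$ in $z$ has the sign of $1-t$. Hence $\psi(t)=t+1$ on $[1/2,1]$ and $\psi(t)=t$ on $(1,2]$. The value $\theta^*=1$ is not attained. At the four extreme points, $f_3$ equals $1/2$, $3/2$, $2$ and $3$, so no search among them can find $\theta^*$.

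### 2.2. Dictionaries with parameters

Append to $x$ a slack variable for each constraint $(c^i-y_id^i)x\ge0$, and pad all row vectors with zeros. The homogeneous equations of $X(y)$ become $M(y)x=0$. The rows of $M(y)$ are those of $[A,0]$ and

$$M_i(y)=c^i-y_id^i-e^{n+i},\qquad i=1,\dots,k,$$

where $e^j$ is the $j$th unit vector. This matrix has rank $m+k$.

For a set $J$ of columns, let $X(y,J)$ be the face of $X(y)$ on which all variables outside $J$ vanish. By the Charnes–Cooper transformation [4], maximizing $f_i$ on $X(y,J)$ is equivalent to

$$\mathrm L_i(y,J)\quad\left|\begin{array}{ll}\text{maximize}&c^ix\\ \text{subject to}&M(y)x=0,\quad d^ix=1,\quad x\ge0,\quad x_j=0\ \ (j\notin J).\end{array}\right.$$

We write $\mathrm L_i(y)$ when $J$ contains every column. To evaluate $\psi(y)$, solve $\mathrm L_{p-1}(y)$, let $J$ be the set of columns with zero reduced cost, and solve $\mathrm L_p(y,J)$.

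Append the rows $c^{p-1},d^{p-1},c^p,d^p$ to $M(y)$. Let $\mathcal G$ consist of $0$, $\pm1$, the minors of the resulting matrix, and their negatives. Each $y_i$ occurs in one row only. Therefore **every member of $\mathcal G$ is a rational polynomial of degree at most one in each $y_i$.**

**Lemma 2.2.** *For $i\in\{p-1,p\}$, there is a finite pivoting procedure for $\mathrm L_i(y,J)$ whose decisions depend on $y$ only through sign tests of members of $\mathcal G$. If the program is feasible, its optimal value and the final basic values and reduced costs have the form $g(y)/h(y)$. Here $g,h\in\mathcal G$ are determined by the outcomes of the tests, and the common denominator $h$ has been tested and found positive.*

*Proof:* Keep only the columns in $J$, and select a maximal independent set of rows of $M(y)$. If the row $d^i$ depends on them, the program is infeasible. Otherwise select a basis for these rows together with $d^i$. With ties broken in a fixed order, these choices require only tests of minors.

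Now apply the least-index criss-cross method [17]. It starts from any basis and chooses pivots from the signs of the dictionary entries. After finitely many pivots it finds an optimal dictionary, a proof of infeasibility, or a nonzero $x\ge0$ with $M(y)x=0$ and $d^ix=0$. Assumption 2.1 excludes the last outcome. By Cramer's rule, every dictionary entry is a member of $\mathcal G$ divided by the basis determinant. ■

### 2.3. The algebraic degree of the optimal value

The next theorem bounds the degree of $\theta^*$ over $\mathbb Q$ independently of $m$ and $n$. We use the following case of quantifier elimination [3, Theorem 14.16]. Consider an existential formula with $\nu$ quantified variables, one free variable and $s$ rational polynomials of degree at most two. It is equivalent to a quantifier-free formula whose polynomials are rational and have degree $2^{O(\nu)}$. That formula can be computed in $(2s)^{O(\nu)}$ arithmetic operations.

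**Theorem 2.3.** *Under Assumption 2.1, $\theta^*$ is algebraic of degree at most $2^{O(p)}$. An exact description of it is obtained from finitely many quantifier elimination problems in $4p-5$ variables.*

*Proof:* Let $B$ be a set of $m+k+1$ columns containing a set $B_0$ of $m$ columns on which $A$ is nonsingular. For a row vector $a$, let $\bar a$ be obtained by subtracting the combination of rows of $[A,0]$ that makes it vanish on $B_0$. The map $a\mapsto\bar a$ is linear, rational and independent of $y$. For $u,u'\in\mathbb R^k$ and $v,v'\in\mathbb R$, put

$$r=\bar c^{\,p-1}-v\bar d^{\,p-1}-\sum_{i=1}^ku_i\bar M_i(y),\qquad r'=\bar c^{\,p}-v'\bar d^{\,p}-\sum_{i=1}^ku'_i\bar M_i(y).$$

Consider the system

$$\left.\begin{array}{l}y\ge l,\quad M(y)x=0,\quad x\ge0,\quad x_n=1,\\ (r_j,r'_j)=(0,0)\ \text{ for }j\in B,\\ x_j=0\ \text{ and }\ (r_j,r'_j)\le_{\rm lex}(0,0)\ \text{ for }j\notin B.\end{array}\right\}\tag{2.1}$$

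Let $V_B$ be the set of values $v'$ occurring in its solutions. We claim that $\psi(Y)=\bigcup_BV_B$.

Suppose that (2.1) holds. For every $\tilde x\in X(y)$,

$$r\tilde x=(f_{p-1}(\tilde x)-v)\,d^{p-1}\tilde x,\qquad r'\tilde x=(f_p(\tilde x)-v')\,d^p\tilde x.$$

This pair is lexicographically nonpositive and vanishes at $\tilde x=x$. Thus $v'=\psi(y)$.

Conversely, given $y\in Y$, put $v=\max_{X(y)}f_{p-1}$ and $v'=\psi(y)$. The linear objectives $c^{p-1}-vd^{p-1}$ and $c^p-v'd^p$ have lexicographic maximum $(0,0)$ on $X(y)$. Take a feasible basis $B$ whose pairs of reduced costs are lexicographically nonpositive. It contains a suitable $B_0$. The two multipliers of the equation $x_n=1$ equal the optimal values, so they vanish. The reduced costs therefore have the form $r,r'$, and (2.1) holds. This proves the claim.

In (2.1), $x$ lies in a fixed rational subspace of dimension $k+1$. After parametrizing it, we have $4k+2$ variables besides $v'$, and all polynomials have degree at most two. Hence $V_B$ is described by signs of rational polynomials of degree $2^{O(p)}$. It is bounded, so its infimum, when it is nonempty, is a root of a nonzero one of them. Lemma 2.1 completes the proof. ■

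## 3. Parametric Algorithms for Three and Four Criteria

We first fix $y_1,\dots,y_{k-1}$ and vary only $t=y_k$, omitting the fixed parameters from the notation. When $p=3$ there is nothing to fix. We assume that $T=\{t\mid y\in Y\}$ is nonempty. It is then a compact interval with left end $l_k$.

### 3.1. One step of the sweep

Every member of $\mathcal G$ is affine in $t$. Its sign immediately to the right of $t$ is the sign of its value at $t$, or of its slope if that value is zero. We can thus run the procedure of Lemma 2.2 at $t+\epsilon$ for all sufficiently small $\epsilon>0$ at once. We write $t^+$ for this argument.

Suppose that $\mathrm L_{p-1}(t^+)$ is feasible, and let $B$ be the optimal basis found. Consider the denominator $h$ and the numerators of the basic values and reduced costs. Let $t'$ be the smallest root beyond $t$ of those that are nonconstant. Such a root exists, since otherwise $B$ would stay feasible for arbitrarily large parameters.

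None of these signs changes on $(t,t')$. Hence $B$ is optimal there, and the set $J$ of columns with zero reduced cost is constant. By complementary slackness, $X(\tau,J)$ is the set of maximizers of $f_{p-1}$ on $X(\tau)$ for every $\tau\in(t,t')$. By compactness, $X(t,J)$ and $X(t',J)$ are also nonempty. Put

$$\psi_J(\tau)=\max\{f_p(x)\mid x\in X(\tau,J)\},\qquad \tau\in[t,t'].$$

Then $\psi=\psi_J$ on $(t,t')$. At the two ends they may differ, as Example 2.1 shows.

### 3.2. Ties and unattained infima

The face $X(\tau,J)$ may have any dimension, but we need not follow the maximizer of $f_p$ inside it. Being linear fractional, $f_p$ satisfies

$$f_p((1-\lambda)a+\lambda a')\ge\min\{f_p(a),f_p(a')\},\quad\text{strictly if }f_p(a)\ne f_p(a'),\tag{3.1}$$

for $a,a'\in X$ and $0<\lambda<1$.

**Lemma 3.1.** *Let $\theta=\min\{\psi_J(t),\psi_J(t')\}$. The infimum of $\psi$ on $(t,t')$ is $\theta$. Moreover, either $\psi=\theta$ throughout $(t,t')$, or $\psi>\theta$ throughout $(t,t')$.*

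*Proof:* There is a polytope $F$, independent of $\tau$, such that $X(\tau,J)$ is

$$\{x\in F\mid f_k(x)\ge\tau\}\quad\text{or}\quad\{x\in F\mid f_k(x)=\tau\},$$

according as the last slack column belongs to $J$ or not.

Let $\sigma<\tau<\sigma'$ lie in $[t,t']$, and take $a\in X(\sigma,J)$ and $a'\in X(\sigma',J)$. Then

$$(1-\lambda)a+\lambda a'\in X(\tau,J)\quad\text{for some }\lambda\in(0,1).\tag{3.2}$$

In the first case any $\lambda$ close to $1$ will do, because $f_k(a')>\tau$. In the second case we use the intermediate value theorem.

Applying (3.1) and (3.2) to maximizers at $t$ and $t'$ gives $\psi\ge\theta$ on $(t,t')$. As $\tau\downarrow t$, every accumulation point of maximizers lies in $X(t,J)$, so $\limsup\psi(\tau)\le\psi_J(t)$. The same argument applies at $t'$. This proves the first assertion.

Now suppose that $\psi(\sigma)>\theta$ for some $\sigma\in(t,t')$. Any other $\tau\in(t,t')$ lies strictly between $\sigma$ and one end of the interval. Apply (3.2) to maximizers at $\sigma$ and at that end. Both values are at least $\theta$ and one exceeds it, so (3.1) gives $\psi(\tau)>\theta$. ■

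### 3.3. Algorithm description

The algorithm records *exact values*, which are values of $\psi$, and *limit values*, which need not be. Each is computed by one or two applications of Lemma 2.2.

**algorithm** SWEEP.
**begin**
  $t:=l_k$; record $\psi(t)$ as an exact value;
  **while** $\mathrm L_{p-1}(t^+)$ is feasible **do begin**
    determine $t'$ and $J$ from its optimal basis;
    record $\psi_J(t)$ and $\psi_J(t')$ as limit values;
    choose $\tau\in(t,t')$;
    record $\psi(\tau)$ and $\psi(t')$ as exact values;
    $t:=t'$
  **end**
**end**;

**Lemma 3.2.** *SWEEP stops after at most $2\binom{n+k}{m+k+1}$ iterations. The least recorded value is $\inf_T\psi$. This infimum is attained if and only if it equals a recorded exact value.*

*Proof:* Fix a basis and the sign of its determinant. Its optimality conditions are then affine inequalities in the parameter. By the choice of $t'$, one of them fails for every parameter beyond $t'$. Each basis is thus selected at most once for each sign, which gives the bound.

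The loop stops exactly at the right end of $T$. Hence $T$ is the union of the visited points $t$ and the open intervals $(t,t')$. The value of $\psi$ is recorded at every visited point. On each open interval, Lemma 3.1 shows that the infimum is the smaller limit value, and that it is attained if and only if it is attained at $\tau$. ■

**Theorem 3.3.** *Let $p=3$, and let Assumption 2.1 hold. Then $\theta^*$ is rational. Finitely many pivoting operations in rational arithmetic compute $\theta^*$, decide whether P has an optimal solution, and produce a globally optimal solution if it has.*

*Proof:* Here $T=Y$. Run SWEEP with $\tau=(t+t')/2$. Every $t'$ is the root of a rational affine function, so all computations are rational. Lemmas 2.1 and 3.2 give $\theta^*$ and decide attainment. If an exact value equals $\theta^*$, maximize $f_1$ over the face of points defining that value. This takes one more linear program, and the result is efficient by the proof of Lemma 2.1. ■

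For linear criteria, $X_E$ is a union of faces and the infimum is attained. Theorem 3.3 therefore contains the finite solvability result of [9], without its assumptions on degeneracy and on the rank of the criteria. The minimized criterion can also be quadratic.

**Corollary 3.4.** *In Theorem 3.3, replace $f_3$ by a concave quadratic function with rational coefficients. Finitely many pivoting operations still compute $\theta^*$ and decide whether it is attained.*

*Proof:* The numbers $t'$ and the sets $J$ depend only on $X$, $f_1$ and $f_2$. Lemmas 2.1 and 3.1 use only the continuity of $f_3$ and (3.1), which concave functions satisfy. Each recorded value is now the optimum of a convex quadratic program over a rational polytope. Lemke's method with the lexicographic rule solves it in finitely many pivots [6]. ■

### 3.4. A second sweep for four criteria

Let $p=4$ and write $y=(s,t)$. We run SWEEP with $s$ as a symbolic parameter, a device due to Megiddo [12]. This does not raise the degrees of the tests beyond two.

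**Lemma 3.5.** *SWEEP can be implemented so that its decisions depend on $s$ only through sign tests from a fixed finite set of rational polynomials of degree at most two. Each recorded value is a quotient of two such polynomials. The quotient is determined by the outcomes of the tests, and its denominator has been tested and found nonzero.*

*Proof:* Let $\mathcal H$ be the set of sums of two members of $\mathcal G\cup\{t-l_2\}$. Each $g\in\mathcal H$ has the form $\alpha_g(s)t+\beta_g(s)$, with $\alpha_g$ and $\beta_g$ affine. Put

$$[h,g]=\alpha_h\beta_g-\alpha_g\beta_h,$$

a polynomial in $s$ of degree at most two.

The points $t$ and $t'$ of an iteration are roots of some $h,h'\in\mathcal G\cup\{t-l_2\}$ with $\alpha_h(s),\alpha_{h'}(s)>0$. We represent them by $h$ and $h'$, breaking ties in a fixed order. For $\tau$ we choose the root of $h+h'$, which lies strictly between them.

Thus every point used by SWEEP is the root of some $h\in\mathcal H$ with $\alpha_h(s)>0$. At that root, $g$ takes the value $[h,g]/\alpha_h$. The sign of $g$ there, its sign immediately to the right, and the order of any two roots are therefore decided by the polynomials $\alpha_g$ and $[h,g]$. These are all the decisions that SWEEP makes. By Lemma 2.2, a recorded value has the form $g/g'$ with $g'$ tested nonzero, and hence equals $[h,g]/[h,g']$. ■

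**Theorem 3.6.** *Let $p=4$, and let Assumption 2.1 hold. Then $\theta^*$ has degree at most two over $\mathbb Q$. Finitely many pivots, arithmetic operations, comparisons and square roots of rational numbers compute $\theta^*$, decide whether P has an optimal solution, and produce one if it has.*

*Proof:* The parameter $s$ ranges over $[l_1,\bar s]$, where $\bar s=\max_Xf_1$ is rational. Start with $s=l_1$.

Run SWEEP at the current $s$. If $s<\bar s$, run it also at $s^+$, reading each sign from the first nonzero Taylor coefficient at $s$. Let $s'$ be the least number among $\bar s$ and the roots beyond $s$ of the nonzero polynomials tested in this second run. Continue from $s'$. By Lemma 3.5 this process is finite, and every visited point has degree at most two.

Throughout $(s,s')$, SWEEP makes the same decisions as at $s^+$. Each recorded value is there a fixed function $\rho=N/D$, where $N$ and $D$ are rational polynomials of degree at most two and $D$ has no root in $(s,s')$. This function is bounded, because its values are values of $f_4$ on $X$. If it is constant, it is rational. Otherwise its infimum is one of the following:

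- a one-sided limit at $s$ or $s'$, which lies in $\mathbb Q(s)$ or $\mathbb Q(s')$, as we see by reducing $N/D$ to lowest terms;
- its value at a root of $N'D-ND'$, a nonzero polynomial of degree at most two, since the cubic terms cancel.

We minimize each $\rho$ separately and never intersect two of their graphs. By Lemmas 2.1 and 3.2, $\theta^*$ is the least of these infima and of the values recorded at the visited points. All these numbers have degree at most two.

By the same lemmas, $\theta^*$ is attained if and only if an exact value equals $\theta^*$ for some $s$. If this happens inside an interval $(s,s')$, the corresponding $\rho$ has a minimum there. It is therefore enough to check the visited points, the critical points of the nonconstant functions $\rho$, and one rational point in each interval. An optimal solution is then obtained by the lexicographic maximization in Lemma 2.1. ■

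## 4. Limits of Exact Computation

We now show that Theorems 3.3 and 3.6 do not extend to more criteria. The use of Galois theory for such a purpose follows Bajaj [2]. Our instances come from the following construction.

**Lemma 4.1.** *Let $F=\{w\in\mathbb R^k\mid Ew\le b\}$ be a rational polytope in the open positive orthant, and let $\ell$ be a rational linear form. Put $R(w)=\sum_{i=1}^k\gamma_i/w_i$ with rational $\gamma_i>0$, and suppose that $R<1$ somewhere on $F$. Then*

$$\theta^\circ=\min\{\ell(w)\mid w\in F,\ R(w)\le1\}$$

*is the value $\theta^*$ of an instance with $k+2$ criteria that satisfies Assumption 2.1.*

*Proof:* Choose a rational $\eta\in(0,1]$ such that the polytope $F_\eta=\{w\mid Ew\le b+\eta\mathbf 1\}$ still lies in the open positive orthant. For rational constants $\lambda\ge1$ and $\kappa$, to be fixed below, take

$$X=\{(w,z)\mid Ew\le b+\lambda z\mathbf 1,\ 0\le z\le\eta/\lambda\}.$$

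With $w_0=1$, the criteria are

$$f_i=\frac{w_i+\gamma_iz}{w_{i-1}}\quad(i=1,\dots,k),\qquad f_{k+1}=\frac{1-z}{w_k},\qquad f_{k+2}=\ell(w)+\kappa z.$$

Slack variables bring this instance into the form MP.

*Upper bound.* Let $q\in F$ and $R(q)<1$, and put $q_0=1$. If $(w,z)\in X$ is at least as good as $(q,0)$ in the first $k+1$ criteria, then

$$\frac{w_i}{q_i}+\frac{\gamma_iz}{q_i}\ge\frac{w_{i-1}}{q_{i-1}}\quad(i=1,\dots,k),\qquad 1-z\ge\frac{w_k}{q_k}.$$

Adding these gives $z(R(q)-1)\ge0$. So $z=0$, all the inequalities are equations, and $w=q$. Thus $(q,0)$ is efficient. Since $R$ is convex, such points $q$ come arbitrarily close to a minimizer. Hence $\theta^*\le\theta^\circ$.

*Choice of constants.* For $(w,z)\in F_\eta\times[0,1]$, define $q,\delta\in\mathbb R^k$ by

$$q_i=f_1\cdots f_i>0,\qquad \delta_i=-q_i\sum_{j\le i}\gamma_j/q_j.$$

The recursion $w_i=f_iw_{i-1}-\gamma_iz$ gives $w=q+z\delta$. The vector $\delta$ is bounded independently of $\lambda$ and $\kappa$. Fix $\lambda\ge1$ so that $\|E\delta\|_\infty\le\lambda$ always holds.

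The interior of the convex set $C=\{q>0\mid R(q)\le1\}$ meets $F$. By the Lagrange multiplier theorem for affine constraints [15, Theorem 28.2], there is a row vector $\mu\ge0$ with

$$\ell(q)+\mu(Eq-b)\ge\theta^\circ\qquad\text{for all }q\in C.\tag{4.1}$$

Fix $\kappa$ so large that, throughout $F_\eta\times[0,1]$,

$$\kappa+\ell(\delta)>2\lambda\,\mu\mathbf 1\qquad\text{and}\qquad\ell(w)+\kappa\eta/\lambda>\theta^\circ.\tag{4.2}$$

*Lower bound.* Let $(w,z)$ be efficient. If $z=\eta/\lambda$, then $f_{k+2}>\theta^\circ$ by (4.2). Otherwise consider the points $(q+\zeta\delta,\zeta)$ for $z\le\zeta\le\eta/\lambda$. They lie in $X$ by the choice of $\lambda$. Along them $f_1,\dots,f_k$ are constant, $f_{k+2}$ strictly increases, and

$$f_{k+1}=\frac{1-\zeta}{q_k(1-\zeta R(q))}.$$

The derivative of this expression has the sign of $R(q)-1$. Efficiency therefore forces $R(q)<1$. Also $Eq-b=Ew-b-zE\delta\le2\lambda z\mathbf 1$. By (4.1) and (4.2),

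$$f_{k+2}(w,z)=\ell(q)+z(\kappa+\ell(\delta))\ge\theta^\circ.$$

Hence $\theta^*\ge\theta^\circ$. ■

**Theorem 4.2.** *Among the instances satisfying Assumption 2.1:*

*(a) for every $p\ge4$, there is one for which $\theta^*$ has degree $2^{p-3}$;*

*(b) for every $p\ge5$, there is one for which $\theta^*$ cannot be expressed by radicals over $\mathbb Q$.*

*Proof:* (a) Let $a_1=1$, and let $a_2,\dots,a_k$ be distinct primes. Take $\gamma_i=1$, $\ell(w)=\sum a_iw_i$ and $F=[1,N]^k$ with $N$ a large integer. By the Cauchy–Schwarz inequality,

$$\theta^\circ=(\sqrt{a_1}+\dots+\sqrt{a_k})^2,$$

attained at $w_i=\sqrt{\theta^\circ/a_i}$. The field generated by the numbers $\sqrt{a_i}$ is Galois of degree $2^{k-1}$. Each nontrivial automorphism changes some of their signs but not that of $\sqrt{a_1}$, and so sends $\theta^\circ$ to a smaller number. Thus $\theta^\circ$ has degree $2^{k-1}=2^{p-3}$. For $p=4$ we may take $\theta^\circ=3+2\sqrt2$.

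(b) Repeating a criterion does not change $X_E$, so it suffices to treat $p=5$. Take

$$R(w)=\frac2{w_1}+\frac1{w_2}+\frac1{w_3},\qquad\ell(w)=\frac{w_1+w_2}2,$$

and let $F$ consist of the points of $[1,10]^3$ of the form $w=(\theta+\omega,\ \theta-\omega,\ \omega+2)$. On $F$ we have $\ell(w)=\theta$.

The point $(6,4,3)\in F$ has $R=11/12$, so Lemma 4.1 applies and $\theta^\circ\le5$. At a minimizer, $R\le1$ gives $w_i>1$ for all $i$. It follows that $w_1,w_2<9$ and $w_3<6$, so no bound of the box is active. Hence $R=1$ and $\partial R/\partial\omega=0$ there; otherwise a small change would lower $\theta$. Since

$$w_1w_2w_3\,(R-1)=\omega^3-(\theta-1)(\theta-2)\,\omega+\theta(6-\theta),$$

this cubic in $\omega$ has a multiple root when $\theta=\theta^\circ$. With $u=\theta-2$, its discriminant is

$$4u^3(u+1)^3-27(u+2)^2(u-4)^2=(u+4)\,U(u),$$

where

$$U(u)=4u^5-4u^4+u^3+108u^2-108u-432.$$

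As $\theta^\circ>0$, the number $\theta^\circ-2$ is a root of $U$.

We first show that $U$ is irreducible. Modulo $7$,

$$2U\equiv u^5-u^4+2u^3-u^2+u+4.$$

Its values at $0,1,\dots,6$ are $4,6,6,4,6,4,5$, so it has no linear factor. Its derivative and the next two Euclidean remainders are

$$5(u^4+2u^3+4u^2+u+3),\qquad4(u^3+6u^2+2u+5),\qquad5(u+2)(u+3).$$

The monic cubic here takes the values $3$ and $5$ at $-2$ and $-3$. The discriminant of the quintic is therefore $5^5\cdot4^4\cdot5^3\cdot3\cdot5\equiv2\equiv3^2$. Stickelberger's theorem [16] states that, over a finite field of odd characteristic, a polynomial whose discriminant is a nonzero square has a number of irreducible factors congruent to its degree modulo two. A quintic without linear factors has at most two irreducible factors, so here it has one. Hence $U$ is irreducible over $\mathbb Q$.

Next we count real roots. The values of $U$ at $-3,-2,0,3$ are $-459,16,-432,891$, so there are at least three. The second derivative $80u^3-48u^2+6u+216$ is increasing for $u\le0$ and positive for $u\ge0$. By Rolle's theorem there are exactly three.

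The Galois group of $U$ thus contains a $5$-cycle and a transposition, namely complex conjugation. It is $S_5$, which is not solvable. ■

Pivoting on rational data produces only rational numbers, so part (a) shows that the square roots in Theorem 3.6 are necessary. By part (b), no finite sequence of arithmetic operations and root extractions produces $\theta^*$ in general once $p\ge5$. An implicit description, such as that of Theorem 2.3, is then needed. Theorem 2.3 and part (a) together show that the largest degree is $2^{\Theta(p)}$.

Our results concern exactness and finiteness. We claim no polynomial bound on the number of pivots; even a linear parametric program can have exponentially many breakpoints [13]. We have not tested the algorithms numerically.
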